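# Near-Minimax Rates and Calibrated Uncertainty for Bayesian Numerical Integration with Tree-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian probabilistic numerical integration (BPNI) returns a posterior distribution for an integral. Zhu et al. proved that this posterior concentrates at the slower of a regression rate and a quadrature rate. We show that, when the design is matched to the prior, this maximum can be replaced by a product, plus the unavoidable contribution of the noise. We also prove a Bernstein–von Mises theorem which allows non-Gaussian priors and noise-free evaluations. For Bayesian additive regression trees, the rate on $\alpha$-Hölder integrands of $d_0$ variables improves from $n^{-\alpha/(2\alpha+d_0)}$ to $\sigma_0n^{-1/2}+n^{-1/2-\alpha/d_0}$, up to logarithms. This is the minimax rate, and it is attained without knowing $\alpha$, the active variables or the noise level $\sigma_0\ge0$. A suitable noise prior makes credible intervals asymptotically valid uniformly over all bounded integrands. For discontinuous integrands, a sequential design attains rates which no non-sequential method can reach.

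## 1 Introduction

Many computations in statistics and machine learning reduce to an integral
$$\Pi[f]=\int_{\mathcal X}f\,d\Pi,$$
where $\Pi$ is a known distribution and $f$ is expensive to evaluate. BPNI models $f$ by a stochastic process $g$, conditions on evaluations at $x_1,\dots,x_n$, and reports the posterior law of $\Pi[g]$. Zhu et al. [1] proposed Bayesian additive regression trees (BART) [2] as the model and called the method BART-Int.

Their main theorem applies to any BPNI method and has two assumptions. **A1** asks that the posterior concentrate on $f$ at rate $\varepsilon_n$ in the empirical norm. **A2** asks that the rule $Q_n[h]=n^{-1}\sum_i h(x_i)$ have error $O(\gamma_n)$ on the unit ball of a normed space $\mathcal H$. The conclusion is that $\Pi[g]$ concentrates on $\Pi[f]$ at rate $\max(\varepsilon_n,\gamma_n)$. This leaves three issues open:

1. **Rates:** For $\alpha$-Hölder functions of $d_0$ variables, BART has $\varepsilon_n=n^{-\alpha/(2\alpha+d_0)}\log^{1/2}n$ at a fixed positive noise level [3]. The guarantee is therefore weaker than that of plain Monte Carlo.
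2. **Calibration:** A rate does not show that credible intervals contain $\Pi[f]$. The Bernstein–von Mises theorem for trees in [4] concerns averages over the design and needs noise, whereas most integrands are evaluated exactly.
3. **Discontinuities:** Trees and sequential designs are attractive for integrands with jumps, but the theorem shows no gain from them.

***Contributions of the paper:*** Theorem 1 replaces $\max(\varepsilon_n,\gamma_n)$ by a bound in which $\varepsilon_n$ is multiplied by a quadrature rate. It also allows $\varepsilon_n$ to be much smaller than a regression rate. Theorem 2 identifies the limiting posterior and its frequentist coverage, with or without noise. Both hold for general priors. Theorem 3 verifies their assumptions for three versions of BART-Int, and Proposition 2 gives lower bounds which match up to logarithms.

Some new assumption is unavoidable, because a point mass at $f+\varepsilon_n$ satisfies A1. We ask that the prior be diffuse in the direction of the constants and, for the fastest rates, that the design integrate its draws exactly. Both are under the user's control.

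## 2 Background: Bayesian Regression with BART

We observe $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma_0^2)$ and independent of the design. The design may be random, and $\sigma_0=0$ is allowed. As in [1, 2], inference uses the model
$$y_i\mid g,\sigma\sim\mathcal N(g(x_i),\sigma^2),\qquad g\sim\mathbb P,\qquad \sigma^2\sim\nu\lambda/\chi^2_\nu,$$
with $g$ and $\sigma$ independent a priori. The posterior is $\mathbb P_n$. The constant $\nu>0$ is fixed, while $f,\Pi,\sigma_0,\lambda$ and $\mathbb P$ may depend on $n$.

We write $\|\cdot\|_p$ for the $L^p(\Pi)$ norm, $\|h\|_n^2=Q_n[h^2]$, and $\bar y$ for the mean response. The symbols $O_p$ and $o_p$ refer to the joint law of the data and one posterior draw. Thus $U=O_p(a_n)$ means that $\mathbb E\,\mathbb P_n[|U|>C_na_n]\to0$ whenever $C_n\to\infty$, which is concentration in the sense of [1]. The notation $\tilde O$ hides powers of $\log n$.

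For trees, $\Pi$ is uniform on $\mathcal X=[0,1)^d$ with $d$ fixed. Other product measures reduce to this case by quantile transforms. A BART draw is a sum of $T$ independent trees. A node of depth $j$ which has an available split is split with probability $p_0(1+j)^{-p_1}$, where $p_0\in(0,1)$ and $p_1\ge0$ are fixed. The variable and then the cutpoint are uniform among those available. Leaf values are i.i.d. $\mathcal N(0,\tau^2)$. We allow either of two choices:

- the variance $\tau^2=1/(16T)$ of [1], with an independent $\mathcal N(0,n)$ intercept added to the forest;
- the variance $\tau^2=n$, with no intercept.

## 3 Numerical Integration with Matched Designs

Let $V\subset L^2(\Pi)$ be a finite-dimensional space containing the constants. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto $\{(h(x_i))_{i\le n}:h\in V\}$. We call the design *balanced for $V$* if there is $\eta=\eta_n\to0$ such that $\dim V\le\eta n$ and the following hold for every $r\in L^2(\Pi)$ orthogonal to $V$.

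- **D1.** Almost surely $Q_n=\Pi$ on $V$, and $\mathbb E\,Q_n[h]=\Pi[h]$ for all integrable $h$.
- **D2.** $\big|n\,\mathbb E\,Q_n[r]^2-\|r\|_2^2\big|\le\eta\|r\|_2^2$.
- **D3.** $Q_n[r]$ is a sum of independent centred variables $U_j$ with $n^2\sum_j\mathbb EU_j^4\le\eta\|r\|_2^4+2\|r\|_4^4/n$.
- **D4.** $\mathbb E\|Hr\|_n^2\le\eta\|r\|_2^2$.

We now pair three forests with designs. The *$M$-grid* is the partition of $\mathcal X$ into $M^d$ equal cubes. For a cell $A$, let $A^+$ be the union of $A$ and the cells touching it.

**Grid BART-Int.** Fix $T\ge1$ and allow the cutpoints $1/M,\dots,(M-1)/M$ on each axis. Draw $R=\lceil\log^2M\rceil$ independent uniform points in each cell of the $M$-grid, so that $n=RM^d$. Here $V$ consists of the functions which are constant on cells.

**Dyadic BART-Int.** Take $T=(L+1)^{d-1}$ trees of depth at most $L$, in which a node may be bisected along any axis. Here $V$ is spanned by the indicators of dyadic boxes of volume at least $2^{-L}$.

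To define the design, identify a point with its binary digits $(x_{j,i})_{j\le d,\,i\ge1}$, and write $\oplus$ for digitwise addition modulo 2. A finitely supported binary array $k$ defines the Walsh function $\mathrm{wal}_k(x)=(-1)^{\sum k_{j,i}x_{j,i}}$. Let $\ell_j(k)$ be the position of the last nonzero entry in row $j$, or $0$ if there is none. Put $|\ell|=\sum_j\ell_j$. Then $V$ has the orthonormal basis $\{\mathrm{wal}_k:k\in\mathcal K\}$, where $\mathcal K=\{k:|\ell(k)|\le L\}$.

Let $N=2^m$ be the least power of two with $N\ge LT2^L$. A *block* is built as follows.

1. Draw independent uniform points $c_0,c_1,\dots,c_m$, and put $C^\perp=\{k:\mathrm{wal}_k(c_i)=1\text{ for }1\le i\le m\}$. Repeat until the event $\mathcal E=\{C^\perp\cap\mathcal K=\{0\}\}$ occurs.
2. Independently draw a nested scramble [10], given by $\varphi(x)_{j,i}=x_{j,i}\oplus\pi_j(x_{j,1},\dots,x_{j,i-1})$. All the $\pi_j(\cdot)$ are independent fair bits.
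3. Return the $N$ points $\varphi(z_u)$, where $z_u=c_0\oplus u_1c_1\oplus\dots\oplus u_mc_m$ and $u\in\{0,1\}^m$.

The design consists of $R=L^{d+1}$ independent blocks, so that $n=RN\asymp2^LL^{2d+1}$.

**Sequential BART-Int.** This version is for $\sigma_0=0$.

> **Algorithm 1.** Given $M$, set $R=\lceil\log^2M\rceil$, $k_0=\lfloor R^{1/d}\rfloor$ and $J=\lfloor(M/\log M)^{1/d}\rfloor$.
>
> 1. Evaluate $f$ at the centres of the $Mk_0$-grid. For each cell $A$ of the $M$-grid, let $o(A)$ be the largest minus the smallest value observed in $A^+$.
> 2. Select the $\lfloor(M/J)^d\rfloor$ cells with largest $o(A)$, breaking ties in a fixed order. Cut each into $J^d$ equal cubes. The resulting partition $\mathcal A$ of $\mathcal X$ has $D\in[M^d,2M^d]$ cells.
> 3. Put $w=D\,\Pi(A)\le2$ on each $A\in\mathcal A$. Replace $(f,d\Pi)$ by $(wf,d\Pi/w)$, which preserves the integral.
> 4. Draw $R$ independent uniform points in each $A\in\mathcal A$, and condition the prior on these $n=RD$ values of $wf$.

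The prior is the grid forest, except that a node equal to a selected cell, and its descendants, may use the cutpoints of the $MJ$-grid. Here $V$ consists of the functions which are constant on the cells of $\mathcal A$. At most $2n$ evaluations are used in total.

**Proposition 1 (Balanced Designs).** *In all three constructions, $V$ contains every prior draw, and the design is balanced for $V$ as $M\to\infty$ or $L\to\infty$.*

## 4 Theoretical Results

We begin with results for general priors and then specialise to trees. The proofs are in the appendices.

Call the prior *diffuse at scale $\rho_n$* if $g=\mu+h_\omega$, where $\omega$ is a latent variable and the scalar $\mu$ satisfies $\mu\mid\omega\sim\mathcal N(0,s_\omega^2)$, and if
$$\frac{\inf_\omega s_\omega}{\rho_n\sqrt{\log n}}\to\infty,\qquad\lambda\ge\rho_n^2n^{-c}\quad\text{for some constant }c>0.$$

**Theorem 1 (Product Concentration Bound for BPNI).** *Put $\rho_n^2=\sigma_0^2+\varepsilon_n^2+\nu\lambda/n$ and suppose that:*

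- **B1.** *There is a set $G_n$ with $\mathbb P[G_n]\ge e^{-n}$ such that $\mathbb E\|f-g\|_n^2\le\varepsilon_n^2$ for each $g\in G_n$.*
- **B2.** *The prior is diffuse at scale $\rho_n$.*

*(a) If A2 holds and $\|f-g\|_{\mathcal H}=O_p(1)$, then $\Pi[g]-\Pi[f]=O_p(\rho_n/\sqrt n+\gamma_n)$.*

*(b) Suppose instead that D1 holds for a space $V$ containing the prior draws, and that $\mathbb E(Q_n[h]-\Pi[h])^2\le\gamma_n^2\|h\|_2^2$ for all $h\in L^2(\Pi)$. Then*
$$\Pi[g]-\Pi[f]=O_p\Big(\frac{\sigma_0}{\sqrt n}+\varepsilon_n\big(\gamma_n+n^{-1/2}\big)+\frac{\sqrt\lambda}{n}\Big).$$

Three remarks relate this to [1].

1. For fixed $\sigma_0$ and $\lambda$ and bounded $\varepsilon_n$, part (a) gives $\max(n^{-1/2},\gamma_n)$, so the regression rate disappears. The proof in [1] also relies on the $\mathcal H$-norms of posterior draws staying bounded. Part (b) needs no such bound.
2. The usual route to A1 requires prior mass $e^{-n\varepsilon_n^2}$, whereas B1 requires only $e^{-n}$. For trees this lowers $\varepsilon_n$ from $\tilde O(n^{-\alpha/(2\alpha+d_0)})$ to $\tilde O(n^{-\alpha/d_0})$.
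3. Balanced designs satisfy the conditions of (b) with $\gamma_n^2=(1+\eta)/n$. Exactness on $V$ cannot be dropped, by Proposition 2(d).

For the next result, let $f_V$ be the orthogonal projection of $f$ onto $V$, and define
$$r=f-f_V,\qquad t_n^2=\sigma_0^2+\|r\|_2^2,\qquad v_n^2=t_n^2+\nu\lambda/n.$$
Let $I_n$ be the equal-tailed credible interval for $\Pi[g]$ at a fixed level $1-\kappa$. Let $Z$ be standard normal and let $z$ be its $(1-\kappa/2)$-quantile.

**Theorem 2 (Bernstein–von Mises Theorem for BPNI).** *Suppose that $V$ contains the prior draws, that the design is balanced for $V$, and that:*

- **C1.** *$\mathbb P[\|g-f_V\|_2\le\eta v_n]\ge e^{-\eta n}$ for some $\eta=\eta_n\to0$.*
- **C2.** *The prior is diffuse at scale $v_n$.*
- **C3.** *$\min(\|r\|_2^4,\ \|r\|_4^4/n)=o(v_n^4)$.*

*Then*
$$\mathbb E\,\big\|\mathbb P_n[\Pi[g]\in\cdot\,]-\mathcal N(\bar y,v_n^2/n)\big\|_{\mathrm{TV}}\to0,$$
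*and*
$$\Pr(\Pi[f]\in I_n)=\Pr(t_n|Z|\le v_nz)+o(1).$$
*In particular, the coverage is at least $1-\kappa-o(1)$, and it tends to $1-\kappa$ if $nt_n^2/\lambda\to\infty$.*

When $\sigma_0=0$ the Gaussian likelihood is misspecified, and the posterior treats $r$ as noise. The intervals are calibrated because the design integrates $f_V$ exactly and integrates $r$ with variance $(1+o(1))\|r\|_2^2/n$.

We now turn to trees. Fix $B\ge1$ and $0<\alpha\le1$. All functions in the following classes are bounded by $B$.

- A function is *Hölder* if $|f(x)-f(x')|\le B\|x-x'\|_\infty^\alpha$.
- It is *mixed Hölder* if, for every set $U$ of coordinates, its mixed difference with steps $(h_j)_{j\in U}$ is bounded by $B\prod_{j\in U}|h_j|^\alpha$.
- It is *piecewise Hölder* if it is Hölder on each piece of a finite partition of $\mathcal X$ with two properties. First, for every $M$, at most $BM^{d-1}$ cells $A$ of the $M$-grid are *boundary cells*, meaning that $A^+$ meets two pieces. Second, for all $x$ and $0<h\le1$, the piece containing $x$ contains an axis-parallel cube of side $h/B$ inside $\{x':\|x'-x\|_\infty<h\}$.

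**Theorem 3 (BART-Int).** *Consider any construction of Section 3, with $\|f\|_2\le B$, $\sigma_0\le B$ and $n^{-2}\le\lambda\le n$. In the sequential case, $\Pi[g]$, $r$ and its norms refer to the pair formed in step 3.*

*(a) We have $\Pi[g]-\Pi[f]=O_p\big(\sigma_0/\sqrt n+\|r\|_2/\sqrt n+\sqrt\lambda/n\big)$, with the following bounds.*

| Integrand | Construction | $\lVert r\rVert_2/\sqrt n$ |
|---|---|---|
| Hölder | grid | $\tilde O(n^{-1/2-\alpha/d})$ |
| Sum of a fixed number of Hölder functions of $d_0$ variables each | dyadic | $\tilde O(n^{-1/2-\alpha/d_0})$ |
| Mixed Hölder | dyadic | $\tilde O(n^{-1/2-\alpha})$ |
| Fixed finite sum of products of univariate functions of bounded variation | dyadic | $\tilde O(n^{-1})$ |
| Piecewise Hölder | sequential | $\tilde O(n^{-1/2-\alpha/d})$ |

*(b) If $\lambda=\log^{2d+1}n$, the conclusions of Theorem 2 hold uniformly over all measurable $f$ with $|f|\le B$ and all permitted $\sigma_0$. In particular,*
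$$\liminf_{n\to\infty}\ \inf_{|f|\le B,\ \sigma_0}\Pr(\Pi[f]\in I_n)\ge1-\kappa.$$

*(c) For the grid and dyadic constructions, let $f\in L^2(\Pi)$ and $\sigma_0>0$ be fixed, and let $\lambda=o(n)$. Then the conclusions of Theorem 2 hold with $t_n,v_n\to\sigma_0$.*

Part (c) is the noise regime of [1]. It gives the rate $n^{-1/2}$ and exact limiting coverage without any smoothness.

The table also covers the synthetic test problems of [1]. The five continuous Genz families are mixed Hölder with $\alpha=1$. With $\sigma_0=0$ and $\lambda=n^{-2}$, their rate is $\tilde O(n^{-3/2})$ in every fixed dimension. The discontinuous Genz function, the step function and the portfolio-loss indicator belong to the fourth row.

**Proposition 2 (Lower Bounds).** *In (a)–(c), consider any randomised method using $n$ evaluations. For some $c>0$ and all large $n$:*

*(a) For $\sigma_0\le B$, there is a Hölder function of $d_0$ variables on which the error is at least $c(\sigma_0n^{-1/2}+n^{-1/2-\alpha/d_0})$ with probability at least $1/4$.*

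*(b) Let $\sigma_0=0$ and $d\ge2$, and let $B$ be large enough in terms of $d$. If the design does not depend on the observed values, there is a piecewise Hölder function on which the error is at least $cn^{-1/2-1/(2d)}$ with probability at least $1/4$.*

*(c) Let $\sigma_0=0$. An interval with coverage at least $0.9$ for all $|f|\le1$ has length at least $1/(10n)$ at $f=0$, with probability at least $0.7$.*

*(d) Let $f=0$, $\sigma_0=0$ and $\varepsilon\in[1/n,1]$. There is a prior satisfying B1 and B2 with $\varepsilon_n\asymp\rho_n\asymp\varepsilon$ such that $|\Pi[g]|=(1+o_p(1))\varepsilon$ for every design.*

The posterior median inherits any concentration rate, so these bounds apply to posteriors. By (a), with $\lambda=n^{-2}$, the rates for the four Hölder-type classes are minimax up to logarithms. For the mixed class, take $d_0=1$. By (b), sequential BART-Int beats every non-sequential method by a power of $n$ on piecewise Hölder integrands with $\alpha>1/2$. By (c), the term $\sqrt\lambda/n=\tilde O(1/n)$ incurred for uniform coverage is necessary up to logarithms.

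## 5 Related Work

The closest results for trees are [1] and Ročková [4], who proves Bernstein–von Mises theorems for weighted averages over a fixed design with unit noise variance. Breunig, Liu and Yu [6] obtain root-$n$ inference from BART without Donsker conditions by correcting the posterior draws. Dyadic tree priors appear in [21]. Our treatment of $\mu$ is a conjugate form of the shift argument of [4, 5], and Lemma 1 adapts the prior-mass argument of [7].

For Gaussian priors, recent work gives rates $n^{-s/d}$, up to logarithms, on Sobolev classes of order $s>d/2$, using random designs [16] or tree partitions [17]. Cai, Lam and Scarlett [15] gain the further factor $n^{-1/2}$ with a point estimator that adds a Monte Carlo correction. Karvonen et al. [14] bound the overconfidence of Gaussian posteriors with an estimated scale. Jagadeeswaran and Hickernell [13] match kernels to designs so that the posterior is centred at $\bar y$, as ours is asymptotically. We know of no published Bernstein–von Mises theorem for noise-free integration with non-Gaussian priors.

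The closest frequentist analogue of Theorem 2 is due to Portier and Segers [8]. They obtain a normal limit with variance $\|r\|_2^2/n$ using $o(\sqrt n)$ control variates. Here $\dim V$ is within a logarithmic factor of $n$.

Our designs combine known tools. Stratified quadrature is analysed by Haber [9]. Nested scrambling, its Haar analysis and the rate $\tilde O(n^{-3/2})$ for point estimates are due to Owen [10]. Random generating matrices and their dual nets are studied in [11], and growing numbers of replicates in [12]. Refinement near an estimated boundary is used for regression in [19]. The hidden-bump argument in Proposition 2 is Bakhvalov's [18].

## 6 Discussion

With a matched design, the BART-Int posterior is nearly minimax and its uncertainty has a frequentist guarantee. The design determines the centre of the posterior, and the trees determine its width by learning $\sigma_0^2+\|r\|_2^2$.

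The results concern the exact posterior in fixed dimension, and the logarithmic factors in the dyadic construction grow with $d$. They do not cover MCMC error, data-dependent rescaling of the responses, cutpoints at arbitrary observed values, or the variance-based acquisition rule of [1].

# Appendices

Appendix A treats the designs, Appendix B the general theorems, and Appendix C the results for trees and the lower bounds.

## A Proof of Proposition 1

By construction, the indicator of every leaf lies in $V$. Hence so does every prior draw.

### A.1 Grid and sequential designs

In Algorithm 1 the partition is a deterministic function of $f$. Both designs therefore place $R$ independent points in each of $D$ cells of mass $1/D$. This gives D1 and $\dim V=n/R$.

If $r\perp V$, then $r$ has mean zero in each cell. The variables $U_i=r(x_i)/n$ are thus independent and centred, with
$$n\sum_i\mathbb EU_i^2=\|r\|_2^2,\qquad n^2\sum_i\mathbb EU_i^4=\|r\|_4^4/n.$$
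Finally, $H$ averages within cells, so $\mathbb E\|Hr\|_n^2=\|r\|_2^2/R$. We may take $\eta=1/R$.

### A.2 Dyadic design

There are at most $T$ vectors $\ell$ with $|\ell|=L$. Hence $|\mathcal K|=\dim V\le T2^L$, and $\delta:=|\mathcal K|/N\le1/L$. Assume $L\ge2$.

Let $W_\ell=\mathrm{span}\{\mathrm{wal}_k:\ell(k)=\ell\}$, with orthogonal projection $P_\ell$. The space $\bigoplus_{\ell'\le\ell}W_{\ell'}$ consists of the functions which are constant on dyadic boxes of *shape* $\ell$, meaning with sides $2^{-\ell_j}$. The scramble is a measure-preserving bijection which permutes the boxes of each shape. Therefore $h\mapsto h\circ\varphi$ is unitary and preserves each $W_\ell$.

Write $\hat h_\varphi(k)=\Pi[(h\circ\varphi)\mathrm{wal}_k]$, and let $Q$ be the average over one block. As a function of $c_0$ in $L^2$,
$$Q[h]=\sum_{k\in C^\perp}\hat h_\varphi(k)\,\mathrm{wal}_k(c_0).\tag{1}$$

**D1.** On $\mathcal E$, equation (1) gives $Q=\Pi$ on $V$. The event $\mathcal E$ does not involve $c_0$, so each design point is uniform.

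**D2.** Before conditioning on $\mathcal E$, the events $\{k\in C^\perp\}$ for $k\ne0$ have probability $1/N$. They are pairwise independent, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. For $k\notin\mathcal K$, a union bound shows that $\Pr(\mathcal E)$ and $\Pr(\mathcal E\mid k\in C^\perp)$ both lie in $[1-\delta,1]$. Bayes' rule, (1) and Parseval's identity now give, for $r\perp V$,
$$(1-\delta)\|r\|_2^2\le N\,\mathbb E\,Q[r]^2\le(1-\delta)^{-1}\|r\|_2^2.\tag{2}$$
The blocks are independent, so $n\,\mathbb E\,Q_n[r]^2=N\,\mathbb E\,Q[r]^2$. This proves D2.

**D3.** We may assume $\|r\|_4<\infty$. Dropping the conditioning on $\mathcal E$ costs a factor of at most 2 in an upper bound for $\mathbb E\,Q[r]^4$.

Without the conditioning, any three $z_u$ with distinct indices are independent and uniform. So are any four, unless their indices sum to zero. In that case the fourth point is the $\oplus$-sum of the other three, and the product of the four values of $r\circ\varphi$ has mean $\sum_k\hat r_\varphi(k)^4$ given $\varphi$. Since $\Pi[r]=0$, expanding the fourth power gives
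$$\mathbb E\,Q[r]^4\le2\Big(\frac{\|r\|_4^4}{N^3}+\frac{3\|r\|_2^4}{N^2}+\frac1N\,\mathbb E\sum_k\hat r_\varphi(k)^4\Big).\tag{3}$$

To bound the last sum, fix $\ell$ with $|\ell|>L$. Put $U=\{j:\ell_j\ge1\}$ and $q=\dim W_\ell=2^{|\ell|-|U|}\ge2^{L-d}$. The space $W_\ell$ has the orthonormal Haar basis
$$\psi_{\mathbf a}(x)=\sqrt q\prod_{j\in U}\mathbb 1\{(x_{j,1},\dots,x_{j,\ell_j-1})=\mathbf a_j\}(-1)^{x_{j,\ell_j}},$$
indexed by tuples $\mathbf a$ of binary prefixes. Write $P_\ell r=\sum_{\mathbf a}\theta_{\mathbf a}\psi_{\mathbf a}$. If $\ell(k)=\ell$, then $\Pi[\psi_{\mathbf a}\mathrm{wal}_k]=\pm q^{-1/2}$. Hence
$$\hat r_\varphi(k)=q^{-1/2}\sum_{\mathbf a}\pm\,\theta_{\varphi(\mathbf a)}\prod_{j\in U}(-1)^{\pi_j(\mathbf a_j)},$$
where the signs $\pm$ are deterministic.

The permutation $\mathbf a\mapsto\varphi(\mathbf a)$ depends only on the bits $\pi_j$ at strings shorter than $\ell_j-1$. Given these bits, the display is a multilinear polynomial of degree at most $d$ in independent uniform signs, with second moment $\|P_\ell r\|_2^2/q$. Bonami's lemma [20, Chapter 9] states that every such polynomial $F$ satisfies $\mathbb EF^4\le9^d(\mathbb EF^2)^2$. Summing over the $q$ values of $k$ and then over $\ell$ gives
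$$\mathbb E\sum_k\hat r_\varphi(k)^4\le18^d2^{-L}\sum_\ell\|P_\ell r\|_2^4\le18^d2^{-L}\|r\|_2^4.$$

Let $U_j$ be the average of $r$ over block $j$, divided by $R$. By (3),
$$n^2\sum_j\mathbb EU_j^4\le\frac{2\|r\|_4^4}{n}+\frac{6+2\cdot18^dN2^{-L}}{R}\|r\|_2^4.$$
The last coefficient is $O(1/L)$, because $N2^{-L}=O(L^d)$.

**D4.** Let $H_1$ be the analogue of $H$ for one block, and let $\|\cdot\|_N$ be the empirical norm on that block. The functions $\mathrm{wal}_k\circ\varphi^{-1}$, $k\in\mathcal K$, form an orthonormal basis of $V$. On the block they equal, up to sign, characters of $u\in\mathbb F_2^m$. Their restrictions therefore have unit norm, and any two are proportional or orthogonal. Consequently,
$$\|H_1r\|_N^2\le\sum_{k\in\mathcal K}Q[r\,(\mathrm{wal}_k\circ\varphi^{-1})]^2=\sum_{k\in\mathcal K}Q[r\,\mathrm{wal}_k]^2.$$
The equality holds because both sums are the squared norm of the functional $h\mapsto Q[rh]$ on $V$.

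Each $r\,\mathrm{wal}_k$ has integral zero and norm $\|r\|_2$. By exactness on $V$ and (2), each term on the right has mean at most $2\|r\|_2^2/N$. The range of $H$ lies in the direct sum of the ranges of the blockwise projections. Hence $\mathbb E\|Hr\|_n^2\le2\delta\|r\|_2^2$. ∎

## B Proofs for General Priors

Put $S(g)=\nu\lambda+n\|y-g\|_n^2$. By conjugacy, the marginal posterior has density proportional to $S(g)^{-(n+\nu)/2}$ with respect to the prior, and
$$\sigma^2\mid g,\text{data}\ \sim\ S(g)/\chi^2_{n+\nu}.\tag{4}$$

**Lemma 1.** *Let $\mathbb P[G]>0$, and let $\bar S$ be the prior mean of $S$ conditional on $G$. For any event $F$ concerning $(\mu,\omega)$ and any $u>0$,*
$$\mathbb P_n[F\cap\{S\ge u\}]\le\frac{\mathbb P[F]}{\mathbb P[G]}\Big(\frac{\bar S}{u}\Big)^{(n+\nu)/2}.$$

*Proof.* The numerator of the posterior probability is at most $\mathbb P[F]u^{-(n+\nu)/2}$. By Jensen's inequality, the denominator is at least $\mathbb P[G]\bar S^{-(n+\nu)/2}$. ∎

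**Lemma 2.** *Under B1 and B2, we have $\sigma=O_p(\rho_n)$ and*
$$Q_n[g]=\bar y+\frac{\sigma}{\sqrt n}(a_nZ-b_n).$$
*Here $Z\sim\mathcal N(0,1)$ is independent of $(\text{data},\omega,\sigma)$. The quantities $a_n=1+o_p(1)$ and $b_n=o_p(1)$ are functions of $(\text{data},\omega,\sigma)$.*

*Proof.* Take $G=G_n$, so that $\mathbb E\bar S\le n\rho_n^2$. Lemma 1 gives $\mathbb P_n[S\ge e^4\bar S]\le e^{-n}$. Together with (4), this shows that $\sigma=O_p(\rho_n)$.

Write $s=s_\omega$. Apply Lemma 1 again, with $u=\nu\lambda$ and $F=\{|\mu|>Cs\sqrt{n\log n}\}$. The inequality $S\ge u$ always holds. With probability tending to one, $\bar S\le\nu n^2\rho_n^2$, and then
$$\mathbb P_n[F]\le2n^{-C^2n/2}\,e^n\,n^{(c+2)(n+\nu)/2}.$$
This tends to zero if $C^2>c+3$. Hence $|\mu|/s=O_p(\sqrt{n\log n})$.

Given the data, $\omega$ and $\sigma$, the variable $\mu$ is Gaussian with precision $p=n/\sigma^2+1/s^2$. Its mean $\bar\mu$ satisfies $\bar\mu+Q_n[h_\omega]-\bar y=-\sigma^2\bar\mu/(ns^2)$. Writing $\mu=\bar\mu+Z/\sqrt p$ gives the stated representation with
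$$a_n=\Big(1+\frac{\sigma^2}{ns^2}\Big)^{-1/2},\qquad b_n=\frac{\sigma\bar\mu}{\sqrt n\,s^2}.$$
By B2, $\sigma/s=o_p(1/\sqrt{\log n})$, so $a_n=1+o_p(1)$. Since $|\bar\mu|\le|\mu|+s|Z|$, we also have
$$|b_n|\le\frac\sigma s\cdot\frac{|\mu|/s+|Z|}{\sqrt n}=o_p(1).\qquad∎$$

### B.1 Proof of Theorem 1

We have $\bar y-Q_n[f]=O_p(\rho_n/\sqrt n)$, so Lemma 2 gives $Q_n[g-f]=O_p(\rho_n/\sqrt n)$. Now write
$$\Pi[g]-\Pi[f]=Q_n[g-f]+(Q_n-\Pi)[f-g].$$
In case (a), the last term is $O_p(\gamma_n)$ by A2.

In case (b), fix $g_0\in G_n\cap V$. By D1, the last term equals $(Q_n-\Pi)[f-g_0]$, and $\|f-g_0\|_2^2=\mathbb E\|f-g_0\|_n^2\le\varepsilon_n^2$. The term is therefore $O_p(\varepsilon_n\gamma_n)$. ∎

### B.2 Proof of Theorem 2

Let $G$ be the set in C1. By D1, it satisfies B1 with $\varepsilon_n^2=\|r\|_2^2+\eta^2v_n^2$. Then $\rho_n/v_n\to1$, so B2 holds and Lemma 2 applies. Put $e_i=r(x_i)+\xi_i$.

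*Step 1: the residuals.* By D1 and D2, $\mathrm{Var}\,Q_n[h]\le2\|h\|_2^2/n$ for large $n$. Thus C3 gives
$$\mathbb E\big|Q_n[r^2]-\|r\|_2^2\big|\le\min\big(2\|r\|_2^2,\ \sqrt{2/n}\,\|r\|_4^2\big)=o(v_n^2).$$
The variables $n^{-1}\sum_i r(x_i)\xi_i$ and $\|\xi\|_n^2-\sigma_0^2$ are centred and have variances $O(v_n^4/n)$. Therefore $\|e\|_n^2=t_n^2+o_p(v_n^2)$.

*Step 2: a lower bound on $S$.* For every $g\in V$, we have $\|y-g\|_n^2\ge\|e\|_n^2-\|He\|_n^2$. By D4 and the bound on $\dim V$,
$$\mathbb E\|He\|_n^2\le\mathbb E\|Hr\|_n^2+\sigma_0^2\dim V/n=o(v_n^2).$$
Hence $\inf_{g\in V}S(g)\ge nv_n^2(1-o_p(1))$.

*Step 3: an upper bound on $S$.* Let $\Delta^2$ be the prior mean of $\|g-f_V\|_n^2$ conditional on $G$. By D1, $\mathbb E\Delta^2\le\eta^2v_n^2$. Minkowski's inequality gives
$$\bar S\le\nu\lambda+n(\|e\|_n+\Delta)^2=nv_n^2(1+o_p(1)).$$
For each fixed $u>1$, Lemma 1 gives $\mathbb P_n[S\ge u\bar S]\le e^{\eta n}u^{-n/2}\to0$. Combining this with Step 2 and (4) shows that $\sigma/v_n=1+o_p(1)$.

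*Step 4: the posterior.* By D1, $\Pi[g]=Q_n[g]$. By Lemma 2, the posterior of $\sqrt n(\Pi[g]-\bar y)/v_n$ is a mixture of the laws $\mathcal N(-\sigma b_n/v_n,\ \sigma^2a_n^2/v_n^2)$. Their parameters tend in probability to $(0,1)$. The total variation distance to $\mathcal N(0,1)$ is bounded and continuous in these parameters. Convexity of this distance and bounded convergence prove the first claim. In particular, $I_n$ has endpoints $\bar y\pm(z+o_p(1))v_n/\sqrt n$.

*Step 5: coverage.* By D1,
$$\frac{\sqrt n(\bar y-\Pi[f])}{v_n}=\frac{\sqrt n\,Q_n[r]}{v_n}+\frac{\sqrt n\,\bar\xi}{v_n}.$$
The two terms are independent, and the second has law $\mathcal N(0,\sigma_0^2/v_n^2)$. Every subsequence has a further subsequence along which $\|r\|_2^2/v_n^2\to\theta_1$ and $\sigma_0^2/v_n^2\to\theta_2$.

If $\theta_1=0$, the first term tends to zero by D2. If $\theta_1>0$, C3 forces $\|r\|_4^4/n=o(v_n^4)$. Then D2, D3 and Lyapunov's theorem show that the first term converges in law to $\mathcal N(0,\theta_1)$. In both cases the coverage tends to $\Pr(\sqrt{\theta_1+\theta_2}\,|Z|\le z)$, which proves the second claim. ∎

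## C Proofs for Tree-Based Models

### C.1 Proof of Theorem 3

Proposition 1 supplies a balanced design. In the sequential case, $w\le2$, so step 3 at most doubles the $L^2$ and supremum norms of the integrand. In all cases $v_n$ is bounded and $v_n^2\ge\nu n^{-3}$.

**Verification of C2.** The condition on $\lambda$ follows from $\lambda\ge n^{-2}$. If there is an intercept, take it to be $\mu$, so that $s_\omega^2=n$.

Otherwise, let $\mu$ be the mean of the $K_1$ leaf values of the first tree. Given the partitions, $\mu$ is independent of the deviations from this mean and of the other leaf values. Its variance is $n/K_1\ge R$, and $R/\log n\to\infty$.

**Verification of C1.** We choose a forest with $K$ leaves in total, none of which has an available split.

In the grid and sequential cases, grow every tree fully, so that $K=Tn/R$. Represent $f_V$ on the first tree and give the other leaves the value zero.

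In the dyadic case, choose $T$ trees, each of which partitions $\mathcal X$ into boxes of a single shape $\ell$ with $|\ell|=L$, so that every such shape occurs. Then $K=T2^L$. Assign each $P_{\ell'}f$ with $|\ell'|\le L$ to one tree whose shape dominates $\ell'$.

In each case, the trees represent orthogonal functions with sum $f_V$, and all leaves have equal mass. The leaf values $\beta^*$ therefore satisfy $\sum(\beta^*)^2\le K\|f_V\|_2^2=O(K)$.

Each prescribed split has prior probability at least $n^{-C}$, for a constant $C$. Moreover $1/(16T)\le\tau^2\le n$. Consider the event that the prior selects this forest, that every leaf is within $n^{-3}$ of its target, and that any intercept is within $n^{-3}$ of zero. Bounding the Gaussian densities from below shows that this event has probability at least
$$\exp\{-C'K(\log n+T)\}=e^{-o(n)}.$$
In the dyadic case, the last step uses $K(\log n+T)=O(2^L(L^d+L^{2d-2}))$ and $n\asymp2^LL^{2d+1}$. On this event, $\|g-f_V\|_\infty\le(T+1)n^{-3}=o(v_n)$. This proves C1.

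**Part (a).** As in Appendix B.2, C1 and C2 imply B1 and B2 with $\rho_n\sim v_n$. Theorem 1(b) then gives the rate $v_n/\sqrt n$. It remains to bound $\|r\|_2$. Recall that $M^d$ and $2^L$ equal $n$ up to logarithmic factors.

*Rows 1 and 2.* Cell averages give $\|r\|_2\le BM^{-\alpha}$ in the first row. In the second, approximate each summand using the shape with $\ell_j=\lfloor L/d_0\rfloor$ on its active variables and $\ell_j=0$ elsewhere. This gives $\|r\|_2=O(2^{-\alpha L/d_0})$.

*Row 3.* Let $U=\{j:\ell_j\ge1\}$. Each value of $P_\ell f$ equals $\pm2^{-|U|}$ times an average of mixed differences with steps $(2^{-\ell_j})_{j\in U}$. Hence $\|P_\ell f\|_2\le B2^{-\alpha|\ell|}$. Summing squares over $|\ell|>L$ gives $\|r\|_2^2=O(L^{d-1}2^{-2\alpha L})$.

*Row 4.* Let $\phi$ be univariate and let $j\ge1$. On each dyadic interval of length $2^{1-j}$, $|P_j\phi|$ is at most the oscillation of $\phi$ there. Thus $\|P_j\phi\|_2^2\le2^{1-j}\mathrm{TV}(\phi)^2$. Taking products gives $\|P_\ell f\|_2^2=O(2^{-|\ell|})$, and so $\|r\|_2^2=O(L^{d-1}2^{-L})$.

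*Row 5.* For large $M$, the algorithm selects at least $M^{d-1}\log M-1>BM^{d-1}$ cells. One of them is therefore not a boundary cell, and has $o(A)\le3BM^{-\alpha}$. Every unselected cell obeys the same bound.

Once $k_0>B$, each $x\in A$ has a pilot point in its own piece at distance less than $1/M$, and that point lies in $A^+$. Hence $f$ oscillates by at most $5BM^{-\alpha}$ on each unselected cell. The same bound holds on the small cubes, apart from at most $B(MJ)^{d-1}$ boundary cells of the $MJ$-grid. Writing $f$ and $\Pi$ for the original pair on the right, we obtain
$$\|r\|_2^2=D\sum_{A\in\mathcal A}\Pi(A)^2\,\mathrm{Var}(f\mid A)\le50B^2M^{-2\alpha}+2B^3M^d(MJ)^{-d-1}.$$
Up to logarithms, $(MJ)^{d+1}$ has order $M^{d+2+1/d}$. The last term is therefore $o(M^{-2})$, and $\|r\|_2=O(M^{-\alpha})$.

**Part (b).** In the grid and sequential cases, $\|r\|_\infty\le4B$. In the dyadic case, $\|P_\ell f\|_\infty\le2^dB$, and $f_V$ is a sum of at most $(L+1)^d$ such terms. Thus $\|r\|_\infty=O(\log^dn)$ in every case. Since $\|r\|_2\le v_n$ and $nv_n^2\ge\nu\lambda$,
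$$\frac{\|r\|_4^4}{nv_n^4}\le\frac{\|r\|_\infty^2}{\nu\lambda}\to0.$$
So C3 holds along every sequence of permitted pairs $(f,\sigma_0)$. Theorem 2 applies along every such sequence, which is equivalent to uniformity.

**Part (c).** Continuous functions on $[0,1]^d$ are dense in $L^2(\Pi)$, so $\|r\|_2\to0$. Hence $t_n,v_n\to\sigma_0$, and C3 holds. ∎

### C.2 Proof of Proposition 2

Every atom of a $\mathrm{Binomial}(q,1/2)$ law has mass at most $q^{-1/2}$. We use the following consequence. Suppose that, given all observations, an integral equals a known quantity plus $b$ times a sum of $q\ge16$ independent fair bits. Then any estimate errs by at least $b\sqrt q/8$ with conditional probability at least $1/2$. Distances below are in the supremum norm.

**(a)** For $\sigma_0>0$, the constant integrands $0$ and $\sigma_0/\sqrt n$ give data laws at Kullback–Leibler divergence $1/2$. Their total variation distance is at most $1/2$. For one of them, the error is therefore at least $\sigma_0/(2\sqrt n)$ with probability at least $1/4$.

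Next take the $M$-grid in $d_0$ dimensions with $M=\lceil(2n)^{1/d_0}\rceil$. On each cell $A$ put $f(x)=\zeta_A\,\mathrm{dist}(x,\partial A)^\alpha$, where the $\zeta_A$ are independent fair bits. This function is Hölder. Reveal the bits of all visited cells. At least $n$ bits remain independent and fair, and $b\asymp n^{-1-\alpha/d_0}$. The error is thus at least of order $n^{-1/2-\alpha/d_0}$ with probability at least $1/2$. Averaging over the bits yields a fixed $f$ with this property. The larger of the two lower bounds proves (a).

**(b)** Let $M\asymp n^{1/d}$ be a multiple of 4 with $M^d\ge8n$. Choose uniformly one of the $M/2$ layers of the $M$-grid between $x_d=1/4$ and $x_d=3/4$, and let $h$ be its lower height. For $x'=(x_1,\dots,x_{d-1})$ in a cell $A$ of the $(d-1)$-dimensional grid, put
$$f(x)=\mathbb 1\{x_d<h+\zeta_A\,\mathrm{dist}(x',\partial A)\}.$$
The two pieces are separated by a 1-Lipschitz graph with values in $[1/4,3/4]$. Hence $f$ is piecewise Hölder once $B$ is large enough in terms of $d$.

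The design is independent of the layer, so the layer contains on average at most $2n/M\le M^{d-1}/4$ design points. With probability at least $1/2$, at least $M^{d-1}/2$ bits are unobserved, even if $h$ is revealed. Here $b\asymp M^{-d}$. The error is therefore at least of order $M^{-(d+1)/2}\asymp n^{-1/2-1/(2d)}$ with probability at least $1/4$. Averaging again yields a fixed $f$.

**(c)** Partition $\mathcal X$ into $10n$ sets of equal mass, and let $f_1$ be the indicator of one chosen uniformly. Using the same internal randomness, the runs on $f_1$ and on $0$ coincide with probability at least $0.9$. At $f=0$, the interval thus contains $1/(10n)$ with probability at least $0.8$. It contains $0$ with probability at least $0.9$, and hence contains both with probability at least $0.7$.

**(d)** Partition $\mathcal X$ into $n^2$ cells of equal mass. Let $g=\mu\pm\varepsilon$, with independent uniform signs on the cells and $\mu\sim\mathcal N(0,n)$, and take $\nu\lambda=\varepsilon^2$. Then B1 holds with $G_n=\{|\mu|\le\varepsilon\}$ and $\varepsilon_n=2\varepsilon$, and B2 holds.

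Given the design, let $G$ be the event that all visited cells have sign $+$ and that $|\mu+\varepsilon|\le\varepsilon/\sqrt n$. For large $n$, we have $\mathbb P[G]\ge e^{-n}$ and $\bar S\le2\varepsilon^2$. By Lemma 1, with posterior probability at least $1-e^{-n}$,
$$n(|\mu|-\varepsilon)^2\le S\le2e^4\varepsilon^2.$$
The signs of the unvisited cells, of which there are at least $n^2-n$, remain independent and uniform under the posterior. Hence $\Pi[g]=\mu+o_p(\varepsilon)$, and $|\Pi[g]|=(1+o_p(1))\varepsilon$. ∎
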